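# What Does a Separable Score Statistic Lose? Exact Worst-Case Efficiencies for Spatio-Temporal Surveillance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much detection delay is lost by monitoring a spatio-temporal autoregressive signal with a statistic of Kronecker form, such as the S³T score statistic of Chen, Kim and Xie. The signal is not assumed to be weak. With one sensor, scanning the score over the temporal parameter is first-order optimal at every signal strength, provided that each parameter value has its own threshold. With $p$ sensors, the worst-case efficiency is exactly $2/(1+\sqrt p)$. One ridge parameter in the spatial factor removes the dependence on $p$: the worst-case efficiency becomes $3/4$, and no choice of spatial factor guarantees more. If the temporal factor is also free, the exact value is $4/3-\sqrt3/\pi\approx0.782$. With $r$ Kronecker terms, the worst-case loss is $\exp\{-\pi\sqrt{2r}+O(\log r)\}$. These efficiencies are attained without knowing the strength or the temporal correlation of the signal.

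## 1 Introduction

A sensor network often has to detect a random signal that is correlated across both sensors and time. A standard model gives the signal the covariance $\gamma R(\theta)\otimes\Lambda$, a product of a temporal and a spatial factor. For this model, Chen, Kim and Xie (2017) proposed the S³T statistic, extending the scalar detector of Xie and Siegmund (2012). It is the score for $\gamma$ at zero, maximized over $\theta$. The score inherits the Kronecker form of the signal. The likelihood ratio does not, because it involves the inverse of the signal-plus-noise covariance.

The justification of a score statistic is local. Once the signal is fixed and false alarms are required to be rare, local optimality says nothing about the delay. We therefore ask how much longer than the best procedure a detector of Kronecker form may have to wait.

Earlier work supplies the benchmark and some scalar comparisons. Lai (1998) gave the information bound for change detection with dependent data, together with likelihood-based procedures attaining it. Sun and Zou (2023) attain it recursively for a known autoregressive signal in noise, and give a false alarm bound for a variant with unknown parameters. Andrews and Ploberger (1996) showed that the maximized score test of white noise against ARMA(1,1) alternatives is asymptotically admissible. Closest to our question are Sung, Tong and Poor (2005) and Lee and Sung (2012), who use large deviations to compare energy detectors with the optimal detector for a scalar signal. The former also optimize banded detectors numerically. We know of no earlier efficiency bound for Kronecker statistics that is uniform over signals, in the spirit of the bound of Hodges and Lehmann (1956) for the Wilcoxon test.

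We obtain such bounds and show that they are sharp. The first observation is that the scan over $\theta$ also adapts to signal strength: for one sensor, the score at a suitably *understated* correlation has the same kernel as the likelihood ratio. A common threshold discards this benefit, and separate thresholds recover it. With several sensors, different spatial directions call for different temporal factors, so a single Kronecker product must compromise. Our main contribution is the exact cost of this compromise, which stays bounded as the network grows, and the rate at which further terms remove it.

Section 2 sets up the problem and reduces delays to a variational formula. Section 3 treats S³T itself. Section 4 contains the dimension-free results. Section 5 gives examples and Section 6 concludes. Proofs are in the appendices.

## 2 Problem Formulation

The samples $y_t\in\mathbb R^p$ consist of independent $\mathcal N(0,\Sigma)$ noise up to an unknown time $k\ge0$, with $\Sigma$ known. After time $k$, an independent, centered, stationary Gaussian signal is added, with
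$$\mathrm{Cov}(x_s,x_t)=\gamma\theta^{|s-t|}\Lambda,\qquad \gamma>0,\quad 0\le\theta<1 .$$
Put $z_t=\Sigma^{-1/2}y_t$ and $B=\Sigma^{-1/2}\Lambda\Sigma^{-1/2}\ne0$. Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of $\gamma B$. We write $\mathbb P_k$ for the law of the data and $\mathbb P_\infty$ for the law with no change. A stopping time $\mathcal T$ is judged by its average run length and by the delay criterion of Lorden (1971):
$$\mathrm{ARL}=\mathrm E_\infty\mathcal T,\qquad \mathrm{EDD}=\sup_k\operatorname{ess\,sup}\mathrm E_k[(\mathcal T-k)^+\mid z_1,\dots,z_k].$$

Write $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(\omega)\,d\omega$, and
$$f_\varphi(\omega)=\frac{1-\varphi^2}{1-2\varphi\cos\omega+\varphi^2},\qquad f=f_\theta,\qquad \alpha=\frac{1-\theta}{1+\theta}.$$
Then $\langle f\rangle=1$, $\max f=f(0)=1/\alpha$, and $\langle ff_\varphi\rangle=(1+\theta\varphi)/(1-\theta\varphi)$.

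A *kernel* is a nonzero, even, $2\pi$-periodic Lipschitz function $A(\omega)$ whose values are real symmetric $p\times p$ matrices. Its statistic on the last $\tau$ samples is
$$Q_{t,\tau}(A)=\sum_{i,j=t-\tau+1}^{t}z_i^\intercal\,\big\langle A(\omega)\cos((i-j)\omega)\big\rangle\,z_j .$$
The kernel $f_\varphi M$ gives the quadratic form with matrix $R_\tau(\varphi)\otimes M$, where $[R_\tau(\varphi)]_{ij}=\varphi^{|i-j|}$. The S³T statistic $W_t(\tau,\varphi)$ is $Q_{t,\tau}(f_\varphi B)$, standardized to have null mean 0 and null variance 1.

Given kernels $A_1,A_2,\dots$ and thresholds $b_{i,\tau}\in(-\infty,\infty]$, the *scan rule* is
$$\mathcal T=\inf\{t:\ Q_{t,\tau}(A_i)>b_{i,\tau}\text{ for some }i\text{ and some }\tau\le t\}.\tag{1}$$
Infinite thresholds are allowed, so (1) includes the sliding window of Chen, Kim and Xie.

Call $A$ *admissible* if $I-A(\omega)$ is positive definite for every $\omega$. With $\psi(x)=x-\log(1+x)$, define
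$$G(A)=\big\langle \mathrm{tr}[A(I+\gamma fB)]+\log\det(I-A)\big\rangle,$$
$$J(A)=\sup\{G(\xi A):\ \xi\ge0,\ \xi A\text{ admissible}\},\qquad K=\sum_{i=1}^p\langle\psi(\lambda_if)\rangle .$$
Here $J(A)$ is the Bahadur slope of the statistic, and $K$ is twice the Kullback–Leibler rate. The next proposition combines standard large deviation arguments with Lai's bound.

**Proposition 1 (Delay of a scan rule).** *Fix the signal and let $\Gamma\to\infty$.*

*(a) For a finite or countable list of kernels, let $b_{i,\tau}$ be the smallest $b$ with*
$$\mathbb P_\infty(Q_{\tau,\tau}(A_i)>b)\le \frac{2^{-i}}{2\Gamma\tau(\tau+1)} .$$
*Then $\mathrm{ARL}\ge\Gamma$ and $\limsup \mathrm{EDD}/\log\Gamma\le2/\sup_iJ(A_i)$.*

*(b) For a finite list and any thresholds with $\mathrm{ARL}\ge\Gamma$, we have $\liminf\mathrm{EDD}/\log\Gamma\ge2/\max_iJ(A_i)$.*

*(c) For any stopping times with $\mathrm{ARL}\ge\Gamma$, we have $\liminf\mathrm{EDD}/\log\Gamma\ge2/K$.*

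The likelihood ratio kernel $I-(I+\gamma fB)^{-1}$ has $J=K$, so (c) is attained. We therefore define the efficiency of a class $\mathcal C$ of kernels, and its worst case, by
$$\mathrm{eff}(\mathcal C)=\sup_{A\in\mathcal C}\frac{J(A)}K,\qquad e(\mathcal C)=\inf_{p,B,\gamma,\theta}\mathrm{eff}(\mathcal C).$$
Thus $\mathrm{eff}(\mathcal C)$ is the limiting ratio of the optimal delay to the best delay available from $\mathcal C$.

The thresholds in (a) do not involve the signal, and $G$ is continuous on admissible kernels under uniform convergence. Hence a single rule, scanning a countable dense subset of $\mathcal C$, attains $\mathrm{eff}(\mathcal C)$ for all signals at once.

## 3 Efficiency of the S³T Statistic

The kernels of S³T form the class $\mathcal S=\{f_\varphi B:0\le\varphi<1\}$. Since $1/f$ is affine in $\cos\omega$, for $\lambda>0$ and $\theta>0$ we have
$$\frac{\lambda f}{1+\lambda f}\ \propto\ f_\varphi,\qquad\text{where}\quad \varphi+\frac1\varphi=\theta+\frac1\theta+\lambda\Big(\frac1\theta-\theta\Big),\quad 0<\varphi<\theta .\tag{2}$$
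For $\theta=0$ the proportionality holds with $\varphi=0$. This is the classical fact that the optimal smoother of an AR(1) signal in white noise has exponential weights (Whittle, 1963). In our setting it says that the scalar score family already contains every likelihood ratio kernel.

Let $\varrho(B)=\mathrm{tr}(B^2)/(\|B\|\,\mathrm{tr}B)$, where $\|B\|$ is the largest eigenvalue.

**Theorem 2 (Worst-case efficiency of S³T).** *Fix $B$ and $\theta$.*

*(a) We have*
$$\inf_\gamma\mathrm{eff}(\mathcal S)=\lim_{\gamma\to\infty}\mathrm{eff}(\mathcal S)=\varrho(B).$$
*This equals 1 exactly when the nonzero eigenvalues of $B$ coincide. Its minimum over $B$ is $2/(1+\sqrt p)$.*

*(b) Let $\varphi$ range over a finite set containing $\theta$, and compare $W_t(\tau,\varphi)$ with a threshold that does not depend on $\varphi$. If $\mathrm{ARL}\ge\Gamma\to\infty$, then $\liminf\mathrm{EDD}/\log\Gamma\ge2/J(fB)$. Moreover,*
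$$\inf_\gamma\frac{J(fB)}K=\lim_{\gamma\to\infty}\frac{J(fB)}K=\frac{1+\theta^2}{(1+\theta)^2}\,\varrho(B).$$

After the change, the standardized score is asymptotically largest at the true $\theta$, whereas its null tail probability is smallest at a different value. For one sensor that value is given by (2). A common threshold selects the true $\theta$, and this can nearly double the delay even when $p=1$.

## 4 Dimension-Free Efficiency of Kronecker Statistics

We now let the spatial factor vary. Define
$$\mathcal A_r=\Big\{\sum_{j=1}^rf_{\varphi_j}M_j\Big\},\qquad \mathcal K_r=\Big\{\sum_{j=1}^rg_jM_j\Big\},$$
where $0\le\varphi_j<1$, the $M_j$ are symmetric matrices, and the $g_j$ are arbitrary scalar kernels. A statistic in $\mathcal A_r$ can be updated from $r$ exponentially weighted sums of the samples in its window. The class $\mathcal K_r$ allows any temporal filters.

### 4.1 One Kronecker term

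**Theorem 3 (Autoregressive temporal factor).** *We have $e(\mathcal A_1)=3/4$. For every signal, efficiency at least $3/4$ is attained by*
$$R_\tau(\varphi)\otimes B(I+\kappa B)^{-1},\qquad \frac{1-\varphi}{1+\varphi}=\frac{6\alpha}{1+\sqrt{1+48\alpha^2}},$$
*for some $\kappa>0$.*

It is therefore enough to add one ridge parameter to the S³T scan. The displayed $\varphi$ depends only on $\theta$. As $\theta\to1$, it satisfies $1-\varphi\sim3(1-\theta)$, so the statistic has one third of the memory of the signal.

**Theorem 4 (Arbitrary temporal factor).** *We have*
$$e(\mathcal K_1)=c_*:=\frac43-\frac{\sqrt3}{\pi}=0.7820\ldots$$
*For every signal, efficiency at least $c_*$ is attained, for some $\kappa>0$, by the kernel*
$$\min\Big\{1,\frac{4\alpha^2}{\alpha^2+\tan^2(\omega/2)}\Big\}\;B(I+\kappa B)^{-1}.$$

Thus separability costs at most 28% in delay, whatever the size and spatial covariance of the network.

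Both proofs rest on an inequality showing that a fixed temporal filter is least efficient for infinitely weak or infinitely strong signals (Lemma 6). The matching examples combine these extremes (Lemma 7). One strong spatial direction carries two thirds of the information, and many weak directions carry the rest. Equicorrelated sensors in white noise have such a spectrum.

### 4.2 Several Kronecker terms

**Theorem 5 (Loss with $r$ terms).** *There is an absolute constant $C$ such that, for all sufficiently large $r$,*
$$r^{-C}e^{-\pi\sqrt{2r}}\ \le\ 1-e(\mathcal K_r)\ \le\ 1-e(\mathcal A_r)\ \le\ r^{C}e^{-\pi\sqrt{2r}} .$$

Autoregressive factors are therefore optimal among all temporal filters, up to a polynomial factor in the loss.

In suitable coordinates the likelihood ratio kernel is a Cauchy kernel. Approximating such kernels in low rank by rational functions is a known technique; see Beckermann and Townsend (2017). Their bounds depend on the ranges of the spectra, which here are unrestricted, and they concern matrix norms rather than delay. Our clustering of poles follows the rational approximation arguments of Newman (1964) and Ganelius (1976).

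## 5 Numerical Examples

Take $p=1$, $\theta=0.9$ and $\lambda_1=1$. Formula (2) gives $\varphi\approx0.63$. The fully efficient score thus uses a correlation well below the true one, even when signal and noise have equal variance.

Table 1 evaluates Theorems 2 and 3 with $\Sigma=I$. The second row uses the correlation parameters of the delay simulation in Chen, Kim and Xie (2017). The last column allows $\kappa=0$.

**Table 1.** Worst-case efficiency over $\gamma$.

| Setting | Common threshold | Separate thresholds | Separate thresholds and ridge |
|---|---|---|---|
| $p=1$, $\theta=0.9$ | $\le0.502$ | $1$ | $1$ |
| $p=2$, correlation $0.3$, $\theta=0.5$ | $\le0.466$ | $0.838$ | $\ge0.838$ |
| $p=100$, all correlations $0.1$, $\theta=0.9$ | $\le0.092$ | $0.183$ | $\ge0.75$ |

## 6 Conclusions

We have computed the worst-case efficiency of S³T and of the best statistics sharing its Kronecker form. Separate thresholds and one ridge parameter keep the delay within a factor $4/3$ of optimal, and no single Kronecker product can guarantee a factor below $1/c_*\approx1.279$.

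The results are first-order in $\log\Gamma$ for each fixed signal, so the worst cases may be approached only at very long run lengths. They concern centered signals. If the signal also has a mean, the delay upper bounds for the kernels in Theorems 2–4 remain valid by the inequality of Anderson (1955), because positive semidefinite kernels give symmetric convex continuation regions. The optimal delay then changes, and we have not studied the resulting efficiency.

## Appendix A: Proof of Proposition 1

Write $Q_\tau=Q_{\tau,\tau}(A)$ and $m(A)=\langle\mathrm{tr}[A(I+\gamma fB)]\rangle$. Constants in this appendix may depend on the signal and the kernels. For a scan rule, $\mathrm{EDD}=\mathrm E_0\mathcal T$, since discarding the windows that begin before the change can only postpone the alarm.

**Step 1: three estimates.** Let
$$\mathcal I_A(x)=\sup\{\xi x+\langle\log\det(I-\xi A)\rangle:\ \xi\ge0,\ \xi A\text{ admissible}\},$$
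so that $J(A)=\mathcal I_A(m(A))$. The block Szegő theorem states that the block Toeplitz matrices $T_\tau(H)$ of a continuous positive definite symbol $H$ satisfy $\tau^{-1}\log\det T_\tau(H)\to\langle\log\det H\rangle$. For admissible $\xi A$ it gives
$$\frac2\tau\log\mathrm E_\infty e^{\xi Q_\tau/2}\to-\langle\log\det(I-\xi A)\rangle .$$

The derivative of this limit in $\xi$ increases strictly from $\langle\mathrm{tr}A\rangle$. If $A$ has a positive eigenvalue somewhere, the derivative tends to $\infty$ at the end of the admissible range, because $A$ is Lipschitz. Otherwise it tends to 0, and $m(A)<0$. In both cases $m(A)$ lies below the supremum of the derivative, so $\mathcal I_A$ is continuous near $m(A)$. Chernoff's bound and exponential tilting (compare Bryc and Dembo, 1997) give, for $x$ near $m(A)$,
$$\mathbb P_\infty(Q_\tau>\tau x)=\exp\{-\tau\,\mathcal I_A(x)/2+o(\tau)\}.\tag{3}$$
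For $x\le\langle\mathrm{tr}A\rangle$, where $\mathcal I_A=0$, this follows by monotonicity in $x$.

Under $\mathbb P_0$ we have $\mathrm E_0Q_\tau=\tau m(A)+O(1)$. The matrix of the form and the covariance of the data have bounded norms. Hence, for each $\eta>0$,
$$\mathbb P_0(|Q_\tau-\tau m(A)|\ge\eta\tau)\le Ce^{-c\tau}.\tag{4}$$

That covariance lies between $I$ and $CI$. So for some fixed $q>1$, the likelihood ratio of $\tau$ samples has $q$th null moment at most $e^{C\tau}$. By Hölder's inequality, any event $E$ determined by $\tau$ consecutive samples satisfies
$$\mathbb P_0(E)\le e^{C\tau}\,\mathbb P_\infty(E)^c.\tag{5}$$

**Step 2: part (a).** A union bound gives $\mathbb P_\infty(\mathcal T=t)\le1/(2\Gamma)$ for all $t$, so $\mathrm{ARL}\ge\Gamma$. Fix $i$ and $0<J'<J(A_i)$. Choose $\eta>0$ with $\mathcal I_{A_i}(m(A_i)-\eta)>J'$. For large $\Gamma$ and all $\tau\ge2\log\Gamma/J'$, (3) gives $b_{i,\tau}\le\tau(m(A_i)-\eta)$. By (4), $\mathbb P_0(\mathcal T>\tau)\le Ce^{-c\tau}$ for these $\tau$. Therefore $\mathrm E_0\mathcal T\le2\log\Gamma/J'+O(1)$.

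**Step 3: part (b).** Fix $J'>\max_iJ(A_i)$ and put $n=\lfloor2\log\Gamma/J'\rfloor$. Disjoint windows are independent under $\mathbb P_\infty$, so $\mathrm{ARL}\ge\Gamma$ forces
$$\mathbb P_\infty(Q_{\tau,\tau}(A_i)>b_{i,\tau})\le\tau/\Gamma .$$
By (5), if $\delta>0$ is small, each window of length $\tau\le\delta n$ raises an alarm with $\mathbb P_0$-probability at most $e^{-c'n}$.

Next choose $\eta>0$ with $\mathcal I_{A_i}(m(A_i)+\eta)<J'$ for all $i$. For large $\Gamma$, (3) forces
$$b_{i,\tau}>\tau(m(A_i)+\eta),\qquad \delta n<\tau\le n.\tag{6}$$
By (4), these windows also raise an alarm with probability exponentially small in $n$. There are $O(n^2)$ windows up to time $n$, so $\mathbb P_0(\mathcal T\le n)\to0$.

**Step 4: part (c).** Let $\ell_t$ be the log-likelihood ratio of the first $t$ post-change samples. Theorem 1 of Lai (1998) gives (c) provided that, for each $\eta>0$, the conditional probability of $\{\max_{t\le n}\ell_t\ge(1+\eta)nK/2\}$ tends to 0, uniformly in the change-point and the past. Here $\ell_t$ is independent of the past. Its mean is $tK/2+o(t)$ by Szegő's theorem. Up to a constant it is a quadratic form of bounded norm, so the probability is $O(ne^{-cn})$, as in (4). ∎

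## Appendix B: Proof of Theorem 2

From here on we work in an eigenbasis of $B$. If $A$ is admissible with diagonal entries $q_i(\omega)$, Hadamard's inequality gives
$$G(A)\le\sum_i\big\langle q_i(1+\lambda_if)+\log(1-q_i)\big\rangle,\tag{7}$$
with equality for diagonal $A$. The following lemma is proved in Appendix E.

**Lemma 6.** *On a finite measure space, let $v\ge0$ be bounded, let $0\le g\le1$, and assume $\int gv>0$. Put*
$$e_w=\frac{(\int gv)^2}{\int g^2\int v^2},\qquad e_s=\frac{\int gv}{\int v},\qquad\beta=\frac{\int gv}{\int g^2}.$$
*For $\lambda\ge0$ and $q=g\,\beta\lambda/(1+\beta\lambda)$,*
$$\int\big[q(1+\lambda v)+\log(1-q)\big]\ \ge\ \min(e_w,e_s)\int\psi(\lambda v).$$

**Step 1: part (a).** For each $\omega$, apply Lemma 6 to counting measure on $\{1,\dots,p\}$, with $g_i=v_i=\lambda_i/\lambda_1$ and $\lambda=\lambda_1f(\omega)$. Then $e_w=\beta=1$ and $e_s=\varrho(B)$. Averaging over $\omega$ shows that the kernel
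$$\frac{\lambda_1f}{1+\lambda_1f}\cdot\frac{B}{\|B\|}$$
has $G\ge\varrho(B)K$. By (2), it is a positive multiple of a member of $\mathcal S$.

Conversely, if $\xi f_\varphi B$ is admissible, then $\xi f_\varphi\le1/\|B\|$. Since $q+\log(1-q)\le0$, we get $G(\xi f_\varphi B)\le\gamma\,\mathrm{tr}(B^2)/\|B\|$. Also $K\sim\gamma\,\mathrm{tr}B$ as $\gamma\to\infty$. This proves the formula.

For $p\ge2$, put $\sigma=\sum_{i\ge2}\lambda_i/\lambda_1$. By Cauchy–Schwarz,
$$\varrho(B)\ge\frac{1+\sigma^2/(p-1)}{1+\sigma},$$
with equality when $\lambda_2=\dots=\lambda_p$. The right side has minimum $2/(1+\sqrt p)$, at $\sigma=\sqrt p-1$.

**Step 2: part (b).** The null mean of $Q_{\tau,\tau}(f_\varphi B)$ is $\tau\,\mathrm{tr}B$, and its null variance is asymptotic to $2\tau\langle f_\varphi^2\rangle\mathrm{tr}(B^2)$. So the level $\tau m(f_\varphi B)$ corresponds to the standardized level
$$\sqrt\tau\,\Big(\gamma\sqrt{\mathrm{tr}(B^2)/2}\ \frac{\langle ff_\varphi\rangle}{\langle f_\varphi^2\rangle^{1/2}}+o(1)\Big).$$
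By Cauchy–Schwarz, the leading coefficient is largest at $\varphi=\theta$.

Run Step 3 of Appendix A with any $J'>J(fB)$. It gives (6) for $\varphi=\theta$. The common threshold then gives (6) for every $\varphi$, with a smaller $\eta$. The rest of that step is unchanged, which proves the delay bound.

Finally, apply Lemma 6 on $\{1,\dots,p\}\times[-\pi,\pi]$, with $g=v=\lambda_if/(\lambda_1f(0))$ and $\lambda=\lambda_1f(0)$. It gives $J(fB)/K\ge\varrho(B)\langle f^2\rangle/f(0)$. As in Step 1, $J(fB)\le\gamma\langle f^2\rangle\mathrm{tr}(B^2)/(f(0)\|B\|)$, so this bound is the limit as $\gamma\to\infty$. Since $\langle f^2\rangle/f(0)=(1+\theta^2)/(1+\theta)^2$, the proof is complete. ∎

## Appendix C: Proof of Theorems 3 and 4

Put $F=\langle f^2\rangle=(1+\alpha^2)/(2\alpha)$. For a scalar kernel $0\le g\le1$, let
$$e_w(g)=\frac{\langle gf\rangle^2}{F\langle g^2\rangle},\qquad e_s(g)=\langle gf\rangle .$$
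Apply Lemma 6 with $v=f$ to each $\lambda_i$ and sum. With $\kappa=\gamma\langle gf\rangle/\langle g^2\rangle$, this gives
$$J\big(g\,B(I+\kappa B)^{-1}\big)\ge\min\{e_w(g),e_s(g)\}\,K.\tag{8}$$
The converses use the next lemma, proved in Appendix E.

**Lemma 7.** *Fix $\theta$ and a class $\mathcal G$ of scalar kernels. Let $V$ be the supremum of $(e_w+2e_s)/3$ over the nonzero positive and negative parts of members of $\mathcal G$, each scaled to have maximum 1. Then*
$$\inf_{p,B,\gamma}\ \sup_{g\in\mathcal G,\,M}\frac{J(gM)}K\le\max(V,2/3).$$

**Step 1: Theorem 3.** Put $a=(1-\varphi)/(1+\varphi)\in(0,1]$ and $g=af_\varphi$, which has maximum 1. Since $\langle ff_\varphi\rangle=(1+\alpha a)/(\alpha+a)$,
$$e_s=\frac{a(1+\alpha a)}{\alpha+a},\qquad e_w=\frac{4\alpha\,e_s^2}{a(1+a^2)(1+\alpha^2)} .$$

The value of $a$ in the theorem solves $\alpha=a/(3-4a^2)$, which is equivalent to $e_s=3/4$. As $\alpha\le1$, we have $y:=a^2\le9/16$. The inequality $e_w\ge3/4$ now reads $(3-4y)(1+y)(1+\alpha^2)\le3$. Substituting $\alpha^2=y/(3-4y)^2$ reduces it to $16y^2-7y-2\le0$, which holds on $[0,9/16]$. By (8), the efficiency is at least $3/4$.

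For arbitrary $a\in(0,1]$, put $x=a/(\alpha+a)$. Then $e_s\le(1+\alpha)x$ and $e_w\le4(1+\alpha)^2x(1-x)$. Hence
$$\frac{e_w+2e_s}3\le(1+\alpha)^2\,\frac{6x-4x^2}3\le\frac34(1+\alpha)^2 .$$
Apply Lemma 7 and let $\theta\to1$. This proves Theorem 3.

**Step 2: the lower bound in Theorem 4.** Substitute $\tan(\omega/2)=\alpha\tan t$, so that $f\,d\omega=2\,dt$. Let $\mathbb E$ denote the average over $t\in(0,\pi/2)$. In this variable,
$$h_\alpha:=\frac fF=(1-\sigma)\,2\cos^2t+\sigma,\qquad\sigma=\frac{2\alpha^2}{1+\alpha^2},$$
and
$$e_s(g)=\mathbb Eg,\qquad e_w(g)=\frac{(\mathbb Eg)^2}{\mathbb E[g^2/h_\alpha]},\qquad\mathbb Eh_\alpha=1 .$$

The filter in the theorem is $g=\min(1,4\cos^2t)$. Splitting the integrals at $t=\pi/3$ gives $\mathbb Eg=\mathbb E[g^2/h_0]=c_*$. By convexity, $1/h_\alpha\le(1-\sigma)/h_0+\sigma$. Since $g^2\le g$, it follows that $\mathbb E[g^2/h_\alpha]\le c_*$. Thus $e_s=c_*\le e_w$, and (8) applies.

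**Step 3: reduction of the upper bound to one variable.** We have $e_w(g)=\max_{\rho\ge0}\mathbb E[2\rho g-\rho^2g^2/h_\alpha]$. Hence $e_w+2e_s\le\sup_{\rho\ge0}H_\alpha(\rho)$, where
$$H_\alpha(\rho)=\mathbb E\max_{0\le g\le1}\big[2(1+\rho)g-\rho^2g^2/h_\alpha\big].$$
Dropping the constraint on $g$ gives $H_\alpha(\rho)\le(1+1/\rho)^2\le9/4$ for $\rho\ge2$.

For $\rho\le2$, the integrands of $H_\alpha$ and $H_0$ differ by at most $\min\{6,\,4|1/h_\alpha-1/h_0|\}$. So $H_\alpha\to H_0$ uniformly on $[0,2]$ as $\alpha\to0$. By Lemma 7, it remains to show that $\max_{[0,2]}H_0=3c_*$.

**Step 4: maximizing $H_0$.** Write $x=1/\rho\ge1/2$ and $c=2x(1+x)\ge3/2$. The inner maximizer is $g=\min(1,c\cos^2t)$. With $\cos^2t_0=1/c$, define
$$P=\int_0^{\pi/2}g\,dt,\qquad N=\int_0^{\pi/2}\frac{g^2}{\cos^2t}\,dt,\qquad U=\int_{t_0}^{\pi/2}\cos^2t\,dt .$$
Then $dP/dc=U$ and $dN/dc=2cU$. Differentiating,
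$$H_0'(\rho)=\frac{2\rho}\pi D(x),\qquad D(x)=2xP-N,\qquad D'(x)=2P-4x(1+2x)^2U .$$
At $x=1$ we have $c=4$. Step 2 then gives $2P=N=\pi c_*$, so $D(1)=0$ and $H_0(1)=3c_*>7/3$.

Since $H_0(0)=2$ and $H_0(2)\le9/4$, any maximizer is interior and is a zero of $D$. By Cauchy–Schwarz, $H_0(\rho)\le1+2\,\mathbb Eg=1+4P/\pi$. Hence both $x=1$ and any maximizer lie in the set $\{x\ge1/2:\ 2P>2\pi/3\}$. This set is an interval, because $P$ increases with $x$. It suffices to prove that $D'>0$ on it, which follows from
$$4x(1+2x)^2U<2\pi/3=2.094\ldots\qquad(x\ge1/2).\tag{9}$$

Write the left side of (9) as the product of
$$\frac{4x(1+2x)^2}{c^{3/2}}\qquad\text{and}\qquad c^{3/2}U=\int_1^\infty\frac{dy}{2y^2\sqrt{y-1/c}} .$$
The logarithmic derivative of the first factor is $(2x-1)/\{2x(1+x)(1+2x)\}\ge0$. That factor equals $9/2$ at $x=1$ and tends to $4\sqrt2$.

The second factor is decreasing. From $U=(\pi/2-t_0-\sin t_0\cos t_0)/2$, it is below $0.45$ at $x=1/2$ and below $0.363$ at $x=1$. So the product is at most $4.5\times0.45<2.03$ on $[1/2,1]$, and at most $4\sqrt2\times0.363<2.06$ on $[1,\infty)$. This proves (9), and Theorem 4 follows. ∎

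## Appendix D: Proof of Theorem 5

Constants in this appendix are absolute and may change from line to line. The integer $n$ is large. Put $t_j=\pi\sqrt{2j}$ for $1\le j\le n$, and $L=t_n$. The following Newman–Ganelius type estimate is proved in Appendix F.

**Lemma 8.** *For each $1\le k\le n$:*

*(a) if $0\le t\le L-\log n$, then $\prod_{j\ne k}|\tanh(t-t_j)|\le n^Ce^{-t/4}$;*

*(b) if $|t_j'-t_j|\le1/n$ for all $j$, then $\prod_{j\ne k}\coth|t_k'-t_j'|\le n^Ce^{t_k/4}$.*

**Step 1: coordinates.** When $\theta=0$, one term is fully efficient, so assume $\theta>0$. Put $\bar w=2\sqrt\theta/(1-\theta)$ and $w=\bar w|\sin(\omega/2)|$. Then $f=f(0)/(1+w^2)$. For every $a>0$, the function $1/(a^2+w^2)$ is a positive multiple of some $f_\varphi$ with $0<\varphi<1$.

For an eigenvalue $\lambda>0$, put $s^2=1+\lambda f(0)$ and $K_\lambda=\langle\psi(\lambda f)\rangle$. The optimal diagonal entry is $q^*=(s^2-1)/(s^2+w^2)$. For any entry $q$, define
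$$u=(1-q)(1+\lambda f)-1=(q^*-q)\,\frac{s^2+w^2}{1+w^2}.$$
Then $q<1$ exactly when $u>-1$, and in that case
$$K_\lambda-\big\langle q(1+\lambda f)+\log(1-q)\big\rangle=\langle\psi(u)\rangle .\tag{10}$$

For $\Phi\ge0$ we have
$$\langle\Phi(w)\rangle=\frac2\pi\int_0^{\bar w}\frac{\Phi(w)\,dw}{\sqrt{\bar w^2-w^2}}\ \ge\ \frac2{\pi\bar w}\int_0^{\bar w}\Phi .\tag{11}$$
If $\Phi$ is also decreasing, the bound $|\sin(\omega/2)|\ge|\omega|/\pi$ gives
$$\langle\Phi(w)\rangle\le\min\Big\{\Phi(0),\ \frac1{\bar w}\int_0^\infty\Phi\Big\}.\tag{12}$$
Let $\nu=\min(1,1/\bar w)$. Use $\psi(x)\ge x^2/\{2(1+x)\}$ for $x\ge0$, and restrict (11) to $w\le1$. This gives
$$K_\lambda\ge c\,\nu\,(s^2-1)^2/s^2 .\tag{13}$$

**Step 2: construction.** Let $S=e^L/n$ and $a_j=Se^{-t_j}$. Let $m=\lceil L\rceil$, and choose distinct $b_1,\dots,b_m\in(1,\sqrt2)$, different from all the $a_j$. Let $\mathcal V$ be the span of the $n+m$ functions $1/(a_j^2+w^2)$ and $1/(b_i^2+w^2)$. We claim that for every $s>1$ there is $q\in\mathcal V$ with $q<1$ and
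$$\langle\psi(u)\rangle\le n^CS^{-1}K_\lambda .\tag{14}$$

If $s$ is one of the $a_j$ or $b_i$, take $q=q^*$. Otherwise let $a$ be the largest element of $\{1,a_1,\dots,a_n\}$ below $s$. Then $a\ge1$ and $a\ge e^{-\pi\sqrt2}\min(s,S)$.

First let $s\le S$. Define $q$ through
$$u=\frac{s^2-a^2}{a^2+w^2}\cdot\frac{\Pi(w^2)}{\Pi(-s^2)},\qquad\Pi(x)=\prod_{j:\,a_j\ne a}\frac{x-a_j^2}{x+a_j^2}\ \prod_{i=1}^m\frac x{x+b_i^2}.$$
As a function of $x=w^2$, the entry $q=q^*-u\,(1+x)/(s^2+x)$ is rational and vanishes at infinity. Its pole at $-s^2$ cancels, because $u=-1$ there. If $a=1$, the pole at $-a^2$ also cancels. The remaining poles are simple and lie among the $-a_j^2$ and $-b_i^2$. Thus $q\in\mathcal V$.

We have
$$|\Pi(w^2)|\le n^CS^{-1/4}(1+w^2)^{1/8}\qquad(w\ge0).$$
For $1\le w\le S$, this is Lemma 8(a) with $w=Se^{-t}$. For $w>S$ it follows from $|\Pi|\le1$, and for $w<1$ from $|\Pi|\le2^{-m}\le S^{-1/4}$. Since $|s^2-b_i^2|\le s^2$, Lemma 8(a) also gives $1/|\Pi(-s^2)|\le n^C(s/S)^{1/4}$. Finally, $(s^2-a^2)/(a^2+w^2)\le Cq^*$. Therefore, for some constant $C_1$,
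$$|u|\le n^{C_1}S^{-1/2}\,(s^2-1)\,s^{1/4}\,(s^2+w^2)^{-7/8}\le n^{C_1}(s/S)^{1/2}.$$

Put $S_0=S/(4n^{2C_1})$. If $s\le S_0$, then $|u|\le1/2$, so $q<1$ and $\psi(u)\le u^2$. By (12), $s^{1/2}\langle(s^2+w^2)^{-7/4}\rangle\le C\nu s^{-2}$. Together with (13), this proves (14).

If $s>S_0$, use instead $q=(a^2-1)/(a^2+w^2)$, which lies in $\mathcal V$ and is below 1. Now $0\le u\le s^2/(a^2+w^2)$ and $\psi(u)\le u$. By (12) and (13),
$$\langle\psi(u)\rangle\le C\nu s^2/a\le CK_\lambda/S_0,$$
which is again (14).

Take these $q$ as the entries of a diagonal kernel, with entry 0 for zero eigenvalues. This kernel is admissible and lies in $\mathcal A_{n+m}$. By (10), it has $G\ge(1-n^Ce^{-L})K$. Choose the largest $n$ with $n+m\le r$. Then $L=\pi\sqrt{2r}+O(1)$, and the upper bound on the loss follows.

**Step 3: a hard signal.** Now let $n=r+1$, $S=2e^L$ and $s_i=Se^{-t_i}\ge2$. Choose $\theta$ with $\bar w\ge2S$. Let the distinct eigenvalues of $\gamma B$ be $(s_i^2-1)/f(0)$, and let $K_i$ be the corresponding values of $K_\lambda$. Since $K_\lambda\le\lambda$ and $f(0)\ge\bar w$, we have $K_i\le s_i^2/\bar w$. Give the $i$th eigenvalue multiplicity $N_i=\lceil\max_jK_j/K_i\rceil$, so that $K\le2nN_iK_i$.

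Suppose that an admissible $A\in\mathcal K_r$ has $G(A)\ge(1-\delta)K$. By (7) and (10), the $i$th eigenspace contains a diagonal entry $q_i$ with $\langle\psi(u_i)\rangle\le2n\delta K_i$. By (11),
$$\int_0^{\bar w}\sum_{i=1}^ns_i^{-2}\psi(u_i)\,dw\le\pi n^2\delta .$$
Put $\eta=\pi n^3\delta$. Each interval $[s_j,s_je^{1/n}]$ has length at least $s_j/n$, so it contains a point $w_j$ with
$$\psi(u_i(w_j))\le\eta s_i^2/s_j\qquad\text{for all }i.\tag{15}$$
We will show that $\eta S\ge n^{-C}$, which is the required bound on $\delta$. We may assume $\eta S\le1$.

**Step 4: the rank obstruction.** Define the $n\times n$ matrices
$$X_{ij}=\frac{2s_iw_j}{s_i^2+w_j^2},\qquad E_{ij}=X_{ij}\,u_i(w_j)\,\frac{1+w_j^2}{s_i^2-1}.$$
Then $(X-E)_{ij}=2s_iw_j\,q_i(w_j)/(s_i^2-1)$. The $n=r+1$ functions $q_i$ lie in a space of dimension at most $r$, so $X-E$ is singular.

The inequality $\psi(u)\le y$ implies $|u|\le2(\sqrt y+y)$. Also $X_{ij}\le\min(1,2s_i/s_j)$. Hence (15) gives
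$$|E_{ij}|\le CX_{ij}\Big(\frac{s_j}{s_i}\sqrt{\eta s_j}+\eta s_j\Big)\le C\sqrt{\eta S}\,e^{-t_j/2}.$$

The formula for the inverse of a Cauchy matrix gives
$$|(X^{-1})_{ji}|=\frac{(s_i^2+w_i^2)(s_j^2+w_j^2)}{2s_iw_j(s_i^2+w_j^2)}\ \prod_{k\ne i}\frac{s_i^2+w_k^2}{|s_i^2-s_k^2|}\ \prod_{k\ne j}\frac{s_k^2+w_j^2}{|w_j^2-w_k^2|}.$$
Write $w_k=Se^{-t_k'}$, and recall that $s_k\le w_k\le e^{1/n}s_k$. The first factor is at most $Ce^{-|t_i-t_j|}$. The two products are at most $e^2\prod_{k\ne i}\coth|t_i-t_k|$ and $\prod_{k\ne j}\coth|t_j'-t_k'|$. By Lemma 8(b),
$$|(X^{-1})_{ji}|\le n^Ce^{-|t_i-t_j|+(t_i+t_j)/4}\le n^Ce^{t_j/2}.$$

Consequently $\|EX^{-1}\|\le n^C\sqrt{\eta S}$. Since $I-EX^{-1}$ is singular, this norm is at least 1. Thus $\delta\ge n^{-C}e^{-L}$, with $L=\pi\sqrt{2(r+1)}$. The middle inequality of the theorem holds because $\mathcal A_r\subset\mathcal K_r$. ∎

## Appendix E: Proof of Lemmas 6 and 7

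*Proof of Lemma 6.* Assume $\lambda>0$ and put $\mu=\beta\lambda/(1+\beta\lambda)$, so that $q=\mu g$. Comparing power series gives
$$q+\log(1-q)\ge g^2[\mu+\log(1-\mu)].$$
Hence the left side of the lemma is at least
$$\big[\mu\beta\lambda+\mu+\log(1-\mu)\big]\int g^2=\psi(\beta\lambda)\int g^2=\lambda\,\chi(\beta\lambda)\int gv,$$
where
$$\chi(x)=\frac{\psi(x)}x=\int_0^1\frac{xy}{1+xy}\,dy .$$

The function $\chi$ is increasing and concave, with $\chi(0)=0$. Put $\beta'=\int v^2/\int v$. By Jensen's inequality,
$$\int\psi(\lambda v)=\lambda\int v\,\chi(\lambda v)\le\lambda\,\chi(\beta'\lambda)\int v .$$
Also $\chi(\beta\lambda)\ge\min(1,\beta/\beta')\,\chi(\beta'\lambda)$. The lemma follows, since $e_s\beta/\beta'=e_w$. ∎

*Proof of Lemma 7.* Let $\gamma B$ have one eigenvalue $nF$ and $n^3$ eigenvalues $1/n$. As $n\to\infty$, these contribute $(1+o(1))nF$ and $(1+o(1))nF/2$ to $K$, respectively.

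Let $gM$ be admissible. Its diagonal entries are $q_i=M_{ii}g<1$. Since $q+\log(1-q)\le-(q^+)^2/2$, the $i$th term of (7) is at most
$$\lambda_i\langle q_i^+f\rangle-\langle(q_i^+)^2\rangle/2 .$$
Each $q_i^+$ is $\mu_i\hat g_i$, where $0\le\mu_i\le1$ and $\hat g_i$ is the normalized positive or negative part of $g$.

The term of the large eigenvalue is at most $nF\,e_s(\hat g_1)$. Maximizing over $\mu_i$ shows that each other term is at most $Fe_w(\hat g_i)/(2n^2)$. Label the indices so that $\hat g_2$ has the largest $e_w$ among these. Then, uniformly in $g$ and $M$,
$$\frac{G(gM)}K\le(1+o(1))\,\frac{2e_s(\hat g_1)+e_w(\hat g_2)}3 .$$

If $\hat g_1=\hat g_2$, the last fraction is at most $V$. Otherwise $\hat g_2$ vanishes on $\Omega=\{\hat g_1>0\}$. Then $e_s(\hat g_1)\le\langle f1_\Omega\rangle$. By Cauchy–Schwarz and $f\le2F$,
$$e_w(\hat g_2)\le\langle f^21_{\Omega^c}\rangle/F\le2\langle f1_{\Omega^c}\rangle .$$
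In this case the fraction is at most $2/3$. ∎

## Appendix F: Proof of Lemma 8

Let $\Psi(x)=\log\coth|x|$. This function is even, is $O(e^{-2|x|})$ at infinity, and has integral $\pi^2/4$. Let $\Psi_n=\min\{\Psi,\Psi(n^{-2})\}$. Then $\max\Psi_n=O(\log n)$ and $\int(\Psi-\Psi_n)=O(n^{-2})$.

For $0\le t\le L$, the function $x\mapsto\Psi_n(t-\pi\sqrt{2x})$ is unimodal. Comparing its sum with its integral gives
$$\sum_{j=1}^n\Psi_n(t-t_j)=\frac1{\pi^2}\int_0^Ly\,\Psi(t-y)\,dy+O(\log n).$$
Extended to the whole line, the first term on the right equals $t/4$. The range $y<0$ contributes $O(1)$. The range $y>L$ contributes a nonnegative amount, which is $O(1)$ when $t\le L-\log n$. So the sum is at most $t/4+O(\log n)$ for $0\le t\le L$, and equals $t/4+O(\log n)$ for $0\le t\le L-\log n$.

Part (a) follows, because $\Psi\ge\Psi_n$ and omitting one term changes the sum by $O(\log n)$.

For (b), note that $|t_k-t_j|\ge2|k-j|/\sqrt n$. In particular, $\Psi(t_k-t_j)=\Psi_n(t_k-t_j)$ for $j\ne k$. Since $|\Psi'(x)|\le1/|x|$,
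$$\Psi(t_k'-t_j')\le\Psi_n(t_k-t_j)+\frac2{\sqrt n\,|k-j|}.$$
Summing over $j\ne k$ gives at most $t_k/4+O(\log n)$. ∎
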